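\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}

\title{Distribution-free oracle inequalities in noisy quantization\\ and minimax rates for principal curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
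\maketitle

\begin{abstract}
We study the quantization of a probability measure on the unit ball of $\R^d$ from a sample $Z_i=X_i+\epsilon_i$, where the errors are ordinary smooth of degree $\beta$. The known exact oracle inequalities for this problem require a smooth density and a margin assumption. We prove one that requires neither. It holds uniformly over all sources, including singular ones, for classes of quantizers that are invariant under translations.

We use it to obtain minimax rates for learning principal curves from noisy data. With a small fixed length penalty, the minimax excess risk has exact order $n^{-4/(4\beta+3)}$ in every dimension $d\geq2$. With a length constraint it has, up to a logarithmic factor, the same order in the plane and the slower order $n^{-8/(8\beta+7)}$ in $\R^3$. The deconvolution empirical risk minimizer attains these rates.
\end{abstract}

\section{Introduction}

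Quantization summarizes a distribution by a simple set, such as a few points or a short curve (\citet{graf}). Write $B_r$ for the closed Euclidean ball of radius $r$ about the origin of $\R^d$, and $\PP$ for the set of all probability measures on $B_1$. A quantizer $g$ in a class $\GG$ has a nonempty compact range $\Gamma_g\subset\R^d$ and a penalty $\pen(g)\geq0$, which may be zero. Its loss and its risk under $P$ are
\[
\ell_g(x)=\dd_g(x)^2,\quad\text{where }\dd_g(x)=\dist(x,\Gamma_g),\qquad R_P(g)=\int\ell_g\,dP+\pen(g).
\]
We put $R_P^*=\inf_{\GG}R_P$ and call $\EE_P(g)=R_P(g)-R_P^*$ the excess risk.

In noisy quantization, the i.i.d.\ sample $X_1,\dots,X_n$ from $P$ is hidden. The data are $Z_i=X_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ with known density $\eta$ and are independent of the $X_i$. \citet{loustau} formulated this problem with two examples in view.

\begin{example}[\textsc{$k$-means}]\label{ex:kmeans}
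The quantizers are the sets of at most $k$ points, and there is no penalty.
\end{example}

\begin{example}[\textsc{Principal curves}]\label{ex:curves}
A curve is a continuous map from a compact interval to $\R^d$, of finite length $\Len(g)$. In the \emph{constrained} problem of \citet{kklz}, the class $\GG_L$ consists of the curves of length at most $L$, without penalty. In the \emph{penalized} problem (\citet{luslepcev}, \citet{kirov}), the class $\GG^\mu$ consists of all curves, with $\pen(g)=\mu\Len(g)$.
\end{example}

Following an idea of \citet{lm}, \citet{loustau} minimizes the risk computed under a deconvolution kernel estimator. His exact oracle inequality assumes that $P$ has a H\"older density and satisfies a margin assumption. His non-exact inequality replaces the margin assumption by a lower bound on the density. The results are applied to $k$-means, and \citet{cl14,cl15} later made the bandwidth data-driven. Principal curves were proposed in \citet[Section 5]{loustau} as a problem for future work.

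To our knowledge, no minimax rate has been found for that problem. The risk bounds of \citet{kklz} and \citet{biaufischer} concern direct observations. \citet{df19} recover a curve when the noise tends to zero, and \citet{genovese} estimate a smooth manifold that carries $P$. \citet{llz} use deconvolution in quantizer design, but their quantizer is applied to the noisy signal. Moreover, the assumptions of \citet{loustau} are restrictive for curves. A source that is well summarized by a curve is close to being singular, and the margin assumption is hard to check.

This paper studies the distribution-free minimax risk
\[
\mathcal{M}_n(\GG)=\inf_{\hat g}\sup_{P\in\PP}\E\,\EE_P(\hat g),
\]
where $\hat g$ ranges over the $\GG$-valued estimators based on $Z_1,\dots,Z_n$. Smoothing an arbitrary $P$ at scale $\lambda$ can change the risk of a given quantizer by an amount of order $\lambda$. We show that, over a translation invariant class, the cost in excess risk is only $O(\lambda^2)$. This gives an exact oracle inequality for all of $\PP$. For ordinary smooth noise of degree $\beta$, we then prove matching lower bounds for principal curves:
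\begin{center}
\begin{tabular}{lll}
problem & dimension & order of $\mathcal{M}_n$\\ \hline
penalized, $\mu$ small and fixed & $d\geq2$ & $n^{-4/(4\beta+3)}$\\
constrained, any $L>0$ & $d=2$ & $n^{-4/(4\beta+3)}$, up to a logarithmic factor\\
constrained, any $L>0$ & $d=3$ & $n^{-8/(8\beta+7)}$, up to a logarithmic factor
\end{tabular}
\end{center}
Two geometric results are needed. The first is an entropy bound for distance functions to curves of bounded length. The second is a construction of sources whose principal curves are known, are stable among all curves, and can be deformed cheaply in many independent places.

Section \ref{s:erm} defines the estimator and lists the assumptions. The oracle inequality is stated in Section \ref{s:main}, and the minimax rates in Section \ref{s:curves}. Section \ref{s:conclusion} records what remains open. The proofs are in Sections \ref{s:proofs} and \ref{s:appendix}.

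\section{Deconvolution ERM}\label{s:erm}

\subsection{Construction of the estimator}

Write $\FF[u](t)=\int e^{i\langle t,x\rangle}u(x)dx$. Let $\KK$ be an even $C^\infty$ probability density supported in $B_1$. For $0<\lambda\leq1$, the deconvolution kernel estimator is
\[
\hat f_\lambda(x)=\frac1{(2\pi)^d}\int e^{-i\langle t,x\rangle}\,\frac{\FF[\KK](\lambda t)}{\FF[\eta](t)}\,\frac1n\sum_{j=1}^ne^{i\langle t,Z_j\rangle}\,dt .
\]
Fix a $C^\infty$ function $\chi$ that equals one on $B_2$ and is supported in the interior of $B_3$. The deconvolution empirical risk is
\[
R_n^\lambda(g)=\int\chi\,\ell_g\,\hat f_\lambda\,dx+\pen(g).
\]
If $U$ has density $\KK$ and is independent of $X\sim P\in\PP$, Fourier inversion gives
\[
R^\lambda(g):=\E R_n^\lambda(g)=\E\,\ell_g(X+\lambda U)+\pen(g).
\]
The deconvolution empirical risk minimizer (ERM) $\hat g_n^\lambda$ is any measurable choice that minimizes $R_n^\lambda$, to within $1/n$, over the subclass $\GG_0$ introduced below. This is the procedure of \citet{loustau}, with a nonnegative kernel and a smooth truncation.

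\subsection{Assumptions}

The upper bounds use the following condition on the noise.

\medskip\noindent
\textbf{(NA)} The density $\eta$ is bounded, and $|\FF[\eta](t)|\geq c(1+|t|)^{-\beta}$ on $\R^d$ for some $c>0$ and $\beta>3/2$.

\medskip\noindent
A bounded density is square integrable, so \textbf{(NA)} forces $\beta>d/2$. In particular, $\beta>3/2$ is no restriction when $d\geq3$. The lower bounds use a converse condition.

\medskip\noindent
\textbf{(NB)} We have $\eta(x)=\prod_{j=1}^d\eta_j(x_j)$ with $|\FF[\eta_j](t)|\leq C(1+|t|)^{-\beta_j}$, where $\beta_j>0$ and $\sum_j\beta_j=\beta$. Each $\eta_j$ is continuous and positive. Outside a compact interval it is $C^\infty$, with $|\eta_j^{(k)}|\leq C_k\eta_j$ for every $k$.

\medskip\noindent
Both conditions hold for independent Laplace coordinates, with $\beta=2d$. For $d\geq2$ they also hold for the anisotropic noise $\FF[\eta](t)=\prod_j(1+t_j^2)^{-\beta_j/2}$, where $\beta_j>1$.

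The other two assumptions concern the class of quantizers.

\medskip\noindent
\textbf{Translation Invariance (TI)} For $g\in\GG$ and $z\in\R^d$, the class $\GG$ contains a quantizer $g+z$ with range $\Gamma_g+z$ and the same penalty as $g$.

\medskip\noindent
\textbf{Entropy Assumption EA($\alpha,b$)} There is a subclass $\GG_0\subset\GG$, with ranges in $B_1$, such that $\inf_{\GG_0}R_P=R_P^*$ for every $P\in\PP$. For $0<\delta\leq1$, the logarithm of the $\delta$-covering number of $\{\ell_g:g\in\GG_0\}$ in $L_\infty(B_3)$ is at most $C\delta^{-\alpha}\log^b(e/\delta)$.

\section{Main results}\label{s:main}

\begin{theorem}[Distribution-Free Exact Oracle Inequality]\label{th:oracle}
Suppose that \textbf{(NA)}, \textbf{(TI)} and \textbf{EA($\alpha,b$)} hold, with $0\leq\alpha\leq1$ and $b\geq0$. Put $\bar b=b$ if $\alpha<1$ and $\bar b=b+2$ if $\alpha=1$, and choose
\[
\lambda=\left(\frac{\log^{\bar b}n}{n}\right)^{1/(2\beta+1+\alpha)} .
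\]
There are constants $C$ and $n_0$ such that, for all $n\geq n_0$ and all $P\in\PP$,
\[
\E R_P(\hat g_n^\lambda)\leq\inf_{g\in\GG}R_P(g)+C\left(\frac{\log^{\bar b}n}{n}\right)^{2/(2\beta+1+\alpha)} .
\]
\end{theorem}

\begin{remark}[Comparison with \citet{loustau}]
With entropy exponent $\alpha$, a density of H\"older regularity $s$ and the strongest margin assumption, the exponent of the rate in that paper is $1/(1+\alpha/2+\beta/s)$. It tends to zero with $s$. The exponent in Theorem \ref{th:oracle} is larger whenever $s<2\beta/(2\beta-1)$, and in particular for Lipschitz densities.
\end{remark}

\begin{remark}[Noisy $k$-means]
Example \ref{ex:kmeans} satisfies \textbf{EA($0,1$)}. Hence deconvolution $k$-means has excess risk $O((\log n/n)^{2/(2\beta+1)})$, uniformly over $\PP$ and without Pollard's conditions. One could also bound the excess risk by the error in estimating $P$ in the Wasserstein distance $W_1$. On the line, that error is of order $n^{-1/(2\beta+1)}$ (\citet{dfm}), which gives only half the exponent.
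\end{remark}

\begin{remark}[The role of translations]
The loss is not differentiable at points with several nearest neighbours in $\Gamma_g$. For an optimal quantizer these points carry no mass. See \citet{graf} for $k$-means, and \citet[Proposition 3.1]{df20} for curves, where the proof rests on translating the curve. Lemma \ref{l:bias} below is a quantitative form of this idea. It takes the place of both the smoothness and the margin assumptions. As a result, the bandwidth does not depend on any unknown feature of $P$.
\end{remark}

\section{Application to noisy principal curves}\label{s:curves}

Both classes of Example \ref{ex:curves} satisfy \textbf{(TI)}. Curves of bounded length have entropy of order $1/\delta$, but smaller exponents are available in \textbf{EA}.

\begin{proposition}\label{p:entropy}
For all $d\geq2$ and $\mu>0$, the class $\GG^\mu$ satisfies \textbf{EA($1/2,0$)}. For all $L>0$, the class $\GG_L$ satisfies \textbf{EA($d/4,2$)} if $d\in\{2,3\}$, and \textbf{EA($1,0$)} in every dimension.
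\end{proposition}

\begin{theorem}[Penalized Principal Curves]\label{th:pen}
Let $d\geq2$, and suppose that \textbf{(NA)} and \textbf{(NB)} hold. There is $\bar\mu=\bar\mu(d,\beta)>0$ such that, for each $\mu\in(0,\bar\mu]$ and all large $n$,
\[
c\,n^{-4/(4\beta+3)}\leq\mathcal{M}_n(\GG^\mu)\leq C\,n^{-4/(4\beta+3)},
\]
where $c,C>0$ do not depend on $n$. The upper bound holds for every $\mu>0$ and is attained by the deconvolution ERM.
\end{theorem}

\begin{theorem}[Constrained Principal Curves]\label{th:con}
Let $d\in\{2,3\}$ and $L>0$, and suppose that \textbf{(NA)} and \textbf{(NB)} hold. For all large $n$,
\[
c\,n^{-8/(8\beta+4+d)}\leq\mathcal{M}_n(\GG_L)\leq C\left(\frac{\log^2n}{n}\right)^{8/(8\beta+4+d)},
\]
where $c,C>0$ do not depend on $n$. For $d\geq4$, we have
\[
c\,n^{-8/(8\beta+7)}\leq\mathcal{M}_n(\GG_L)\leq C(\log^2n/n)^{8/(8\beta+8)} .
\]
The upper bounds are attained by the deconvolution ERM.
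\end{theorem}

\begin{remark}[Constraint and penalty are not equivalent]
In every dimension $d\geq3$, the constrained problem is polynomially harder than the penalized one. A fixed penalty bounds the total curvature of optimal curves uniformly in $P$ (\citet{luslepcev}), and a fixed constraint does not. Our least favourable sources in $\R^3$ lie along helices whose radius is of order $\sqrt\lambda$.
\end{remark}

\begin{remark}[Optimality]
The lower bounds show that the exponent in Theorem \ref{th:oracle} cannot be improved at $\alpha=1/2$ or at $\alpha=3/4$. They also show that the entropy exponent $d/4$ in Proposition \ref{p:entropy} is sharp for $d=2,3$.
\end{remark}

\section{Conclusion}\label{s:conclusion}

Noisy quantization is possible at a polynomial rate with no assumption on the source beyond bounded support. For principal curves, the deconvolution ERM is minimax optimal in the penalized problem in every dimension. It has the optimal exponent in the constrained problem in dimensions two and three.

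Two gaps remain in the constrained problem: the logarithmic factor, and the exponent for $d\geq4$. We have not determined the optimal rates over smooth densities. The computation of $\hat g_n^\lambda$ is also left open.

\section{Proofs}\label{s:proofs}

The Lebesgue measure of a set $A$ is written $|A|$. Constants $c,C$ may change from line to line. They never depend on $n$ or $P$.

\subsection{Intermediate lemmas}

\begin{lemma}[Bias]\label{l:bias}
Under \textbf{(TI)}, for every $P\in\PP$ and $g\in\GG$,
\[
R^\lambda(g)\leq R_P(g)+\lambda^2\qquad\text{and}\qquad\EE_P(g)\leq2\big(R^\lambda(g)-R_P^*\big)+2\lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $y\in\Gamma_g$ be nearest to $x$. Since $U$ is centred and $|U|\leq1$, we have $\E\ell_g(x+\lambda U)\leq\E|x+\lambda U-y|^2\leq\ell_g(x)+\lambda^2$. This gives the first inequality. Next, the function
\[
\phi_g(x)=|x|^2-\ell_g(x)=\max_{y\in\Gamma_g}\big(2\langle x,y\rangle-|y|^2\big)
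\]
is convex. Therefore $\ell_g(x)+\ell_g(x+2z)\leq2\ell_g(x+z)+2|z|^2$. Take $x=X$ and $z=\lambda U$, integrate, and add twice the penalty:
\[
R_P(g)+\E R_P(g-2\lambda U)\leq2R^\lambda(g)+2\lambda^2 .
\]
By \textbf{(TI)}, the second term on the left is at least $R_P^*$.
\end{proof}

The next lemma uses the regularity of the loss to reduce the variance. A similar gain occurs in the deconvolution of distribution functions (\citet{halllahiri}, \citet{dgj}). Put
\[
\|u\|_\lambda^2=\int|\FF[u](t)|^2(1+|t|)^{2\beta}|\FF[\KK](\lambda t)|\,dt .
\]

\begin{lemma}[Variance]\label{l:var}
Let $\beta>3/2$. Let $g,g'$ have ranges in $B_1$ and satisfy $|\ell_g-\ell_{g'}|\leq\delta$ on $B_3$. Then $u=\chi(\ell_g-\ell_{g'})$ satisfies
\[
\|u\|_\lambda\leq C\lambda^{-\beta}\min\big(\delta,\ \lambda\sqrt\delta,\ \lambda^{3/2}\big).
\]
\end{lemma}

\begin{proof}
We have $|\FF[\KK](\lambda t)|\leq C(1+\lambda|t|)^{-2\beta}$ and $\|u\|_2\leq C\min(\delta,1)$. The first bound follows.

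The function $\phi_g$ is convex, $2$-Lipschitz and uniformly bounded on $B_3$. Its Hessian is a positive semidefinite measure. Testing its trace against a cutoff function and integrating by parts shows that its mass on $B_3$ is at most $C$. Since $u=\chi(\phi_{g'}-\phi_g)$, we get $\|\nabla u\|_\infty\leq C$, and the measure $D^2u$ has total variation at most $C$. Hence
\[
\|\nabla u\|_2^2=-\int u\,d(\Delta u)\leq C\delta,\qquad\|\nabla u(\cdot+z)-\nabla u\|_2^2\leq C\|\nabla u(\cdot+z)-\nabla u\|_1\leq C|z| .
\]
Apply Plancherel's identity to both, and average the second over $z\sim\mathcal N(0,r^{-2}I_d)$. This gives
\[
\int_{|t|\geq r}|t|^2|\FF[u](t)|^2dt\leq C\min(\delta,1/r).
\]
A dyadic decomposition now yields
\[
\|u\|_\lambda^2\leq C\min(\delta,1)+C\sum_{j\geq0}\frac{2^{j(2\beta-2)}\min(\delta,2^{-j})}{(1+\lambda2^j)^{2\beta}}\leq C\lambda^{2-2\beta}\min(\delta,\lambda),
\]
because $2\beta-3>0$.
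\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}

Put $\nu_n(u)=\int u\,(\hat f_\lambda-\E\hat f_\lambda)$ and $S=\sup_{g,g'\in\GG_0}|\nu_n(\chi(\ell_g-\ell_{g'}))|$. For every $g\in\GG_0$ we have $R^\lambda(\hat g_n^\lambda)\leq R^\lambda(g)+S+1/n$. Lemma \ref{l:bias} then gives
\[
\EE_P(\hat g_n^\lambda)\leq4\lambda^2+2S+2/n .
\]
It remains to prove that $\E S\leq C\lambda^2$.

We can write $\int u\hat f_\lambda=n^{-1}\sum_iTu(Z_i)$, where $\FF[Tu](t)=\FF[u](t)\FF[\KK](\lambda t)/\FF[\eta](-t)$. The density of $Z_1$ is at most $\|\eta\|_\infty$. By \textbf{(NA)}, Plancherel's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:T}
\E\,Tu(Z_1)^2\leq C\|u\|_\lambda^2,\qquad\|Tu\|_\infty\leq C\lambda^{-d/2}\|u\|_\lambda .
\end{equation}
Consider a family of at most $e^H$ functions with $\|u\|_\lambda\leq s$, where $H\geq1$. Bernstein's maximal inequality (\citet[Lemma 19.33]{vdv}) gives
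\begin{equation}\label{e:bern}
\E\max|\nu_n(u)|\leq Cs\left(\sqrt{H/n}+\lambda^{-d/2}H/n\right).
\end{equation}

Let $\delta_j=\lambda2^{-j}$, and let $j^*=O(\log n)$ be the first index with $\delta_{j^*}\leq\lambda^{\beta+d+2}$. For $0\leq j\leq j^*$, take a minimal $\delta_j$-net of $\GG_0$ for the distance $\|\ell_g-\ell_{g'}\|_{L_\infty(B_3)}$. Let $\pi_jg$ be an element of this net closest to $g$. We pass from $g$ to $g'$ along the chain
\[
g,\ \pi_{j^*}g,\ \dots,\ \pi_0g,\ \pi_0g',\ \dots,\ \pi_{j^*}g',\ g' .
\]
By (\ref{e:T}) and Lemma \ref{l:var}, the two outer links contribute at most $C\lambda^{-d/2-\beta}\delta_{j^*}\leq C\lambda^2$.

Give level $0$ to the middle link and level $j$ to the links $(\pi_jg,\pi_{j-1}g)$. The logarithm of the number of links of level $j$ is at most $C\delta_j^{-\alpha}\log^bn$. By Lemma \ref{l:var}, each of them satisfies both
\[
\|u\|_\lambda\leq C\lambda^{3/2-\beta}2^{-j/2}\qquad\text{and}\qquad\|u\|_\lambda\leq C\lambda^{1-\beta}2^{-j}.
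\]
Use the first bound in the first term of (\ref{e:bern}) and the second bound in the second term:
\[
\E S\leq C\lambda^2+C\lambda^{\frac{3-\alpha}2-\beta}\sqrt{\frac{\log^bn}n}\sum_{j=0}^{j^*}2^{-j(1-\alpha)/2}+C\lambda^{1-\alpha-\beta-\frac d2}\,\frac{\log^bn}n\sum_{j=0}^{j^*}2^{-j(1-\alpha)} .
\]
The sums are bounded if $\alpha<1$, and are $O(\log n)$ if $\alpha=1$. Since $\log^{\bar b}n/n=\lambda^{2\beta+1+\alpha}$, we obtain $\E S\leq C\lambda^2+C\lambda^{2+\beta-d/2}$. As $\beta>d/2$, the proof is complete.\qed

\subsection{Proof of Proposition \ref{p:entropy}}

Projecting a curve onto $B_1$ increases neither its length nor its loss on $B_1$. So we need only consider curves in $B_1$. For two such curves parametrized on $[0,1]$, we have $|\ell_g-\ell_{\tilde g}|\leq8\|g-\tilde g\|_\infty$ on $B_3$.

\medskip\noindent\textbf{The penalized class.}
We recall the curvature bound of \citet{luslepcev}. Comparison with a constant curve gives $R_P^*\leq1$. By the Arzel\`a--Ascoli theorem and the lower semicontinuity of length, there is a minimizer $g$ in $B_1$, of length $l\leq1/\mu$. Parametrize it on $[0,1]$ at constant speed $l$. If $l>0$ and $\varphi:[0,1]\to\R^d$ is smooth, then
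\[
0\leq R_P(g+t\varphi)-R_P(g)\leq4|t|\,\|\varphi\|_\infty+\frac{\mu t}l\int\langle g',\varphi'\rangle+O(t^2).
\]
Thus the derivative of $g$ has total variation at most $4l/\mu\leq4/\mu^2$.

Let $\GG_0$ be the class of $1/\mu$-Lipschitz curves $[0,1]\to B_1$ with this bound on the variation of the derivative. Each coordinate of such a curve is a difference of two convex functions with bounded values and bounded Lipschitz constants. These convex functions have sup-norm entropy $O(\delta^{-1/2})$ (\citet{bronshtein}). This proves \textbf{EA($1/2,0$)}.

\medskip\noindent\textbf{The constrained class.}
Let $\GG_0$ be the class of $L$-Lipschitz curves $[0,1]\to B_1$. Its sup-norm entropy is $O(1/\delta)$, which gives \textbf{EA($1,0$)}. By Lemma \ref{l:points}, each $\ell_g$ is within $\delta$, on $B_3$, of the loss of a set of $C\delta^{-d/4}\log(e/\delta)$ points of $B_1$. Rounding these points to a $\delta$-net of $B_1$ changes the loss by at most $8\delta$. Counting the rounded sets gives \textbf{EA($d/4,2$)}.\qed

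\subsection{Proof of Theorems \ref{th:pen} and \ref{th:con}}

The upper bounds follow from Theorem \ref{th:oracle} and Proposition \ref{p:entropy}. For the lower bounds, most of the mass is spread over a thin tube around a curve $g_0$. A little more mass is placed in a layer of thickness about $h$, midway between two arcs of $g_0$. The noise hides which arc this mass is closer to.

Let $V_k$ be the volume of the unit ball of $\R^k$. For a curve $g_0$ of length $L$ and a radius $\rho>0$, write $\ell_0=\ell_{g_0}$ and $\dd_0=\dd_{g_0}$, and set
\begin{equation}\label{e:D}
\Omega=\{\dd_0\leq\rho\},\qquad\mu_\rho=\frac{2V_{d-1}\rho^2}{d+1},\qquad D(g)=\rho^{1-d}\int_\Omega(\ell_g-\ell_0)\,dx+\mu_\rho(\Len(g)-L).
\end{equation}
The following lemma contains all the geometry. It is proved in Section \ref{s:geometry}.

\begin{lemma}\label{l:config}
Let $d\geq2$ and $N\geq1$ be integers. There are $c,C>0$, depending only on $(d,N)$, with the following property. Let
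\[
0<q<1/2,\qquad L\geq Cq^{-4},\qquad0<\rho\leq\rho_0(d,N,q,L).
\]
If $d\geq3$, let $0<h\leq\rho^2$ and $J=1$. If $d=2$, let $0<h\leq\rho^3$ and $J=1/\rho$. Then there exist a curve $g_0$ of length $L$, with $\Omega\subset B_{11}$ and $\rho^{1-d}|\Omega|\leq CL$, and disjoint Borel sets $A_1,\dots,A_m,A'\subset B_1$ that satisfy the statements below, where $A=\bigcup_iA_i$.
\begin{description}
\item[(i)] We have $ch\leq|A|\leq Ch$, $|A'|\leq Ch$ and $|A_i|\leq CJh\sqrt{\rho h}$. Moreover, $A+2\sqrt d\,h\mathbf k\subset A'$ for every nonzero $\mathbf k\in\{0,\dots,N\}^d$.
\item[(ii)] Every curve $g$ satisfies $D(g)\geq0$ and
\begin{align*}
\int_A(\ell_0-\ell_g)_+&\leq C\big(h\sqrt{JD(g)}+JD(g)\big),\\
\int_{A'}(\ell_0-\ell_g)_+&\leq C\big(qh\sqrt{JD(g)}+JD(g)\big).
\end{align*}
\item[(iii)] For $0<a\leq ch$ and $\sigma\in\{0,1\}^m$, there is a curve $g_\sigma$ of length $L$, with the same starting point as $g_0$, such that
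\[
\ell_{g_\sigma}\leq\ell_0\text{ on }A',\qquad\ell_{g_\sigma}\leq\ell_0-a\text{ on }A_i\text{ if }\sigma_i=1,\qquad JD(g_\sigma)\leq\frac{Ca^2}m\sum_i\sigma_i .
\]
\end{description}
\end{lemma}

We use a form of Assouad's method (see \citet{tsybakov}) with a sparse prior. Take $N=\lceil\beta\rceil$. In Steps 1 and 2, constants depend only on $(d,N)$.

\medskip\noindent\textbf{Step 1: the perturbations.}
Let $\tau_j$ translate a function by $2\sqrt d\,h$ in the positive direction of the $j$th coordinate axis. Define
\[
\psi_i=\prod_{j=1}^d(I-\tau_j)^N\,\ind_{A_i},\qquad f_\sigma=2^{Nd}\ind_{A'}+\sum_{i=1}^m\sigma_i\psi_i .
\]
Then $\int\psi_i=0$. By (i) and the disjointness of the $A_i$, we have $\sum_i|\psi_i-\ind_{A_i}|\leq2^{Nd}\ind_{A'}$. Hence
\begin{equation}\label{e:f}
\sum_i\sigma_i\ind_{A_i}\leq f_\sigma\leq\sum_i\sigma_i\ind_{A_i}+C\ind_{A'} .
\end{equation}
Let the $\sigma_i$ be independent Bernoulli variables with mean $q$, and put $\bar f=\E f_\sigma$. For $\theta\in(0,1)$, define
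\[
F(g,f)=JD(g)+\theta\int(\ell_g-\ell_0)f\,dx .
\]

\medskip\noindent\textbf{Step 2: the gain from knowing $\sigma$.}
Apply (iii) with $a$ equal to a small multiple of $\theta h$. By (\ref{e:f}) and $|A|\geq ch$,
\[
\E F(g_\sigma,f_\sigma)\leq q\,(Ca^2-c\theta ah)\leq-c_1q\theta^2h^2 .
\]
On the other hand, $0\leq\bar f\leq q\ind_A+C\ind_{A'}$. By (ii), every curve $g$ satisfies
\[
F(g,\bar f)\geq JD(g)-C\theta\big(qh\sqrt{JD(g)}+JD(g)\big)\geq-C_1q^2\theta^2h^2,
\]
once we fix $\theta$ so that $C\theta\leq1/2$. Now fix $q=\min(1/4,c_1/(2C_1))$. Then
\begin{equation}\label{e:gap}
\inf_gF(g,\bar f)-\E F(g_\sigma,f_\sigma)\geq c_2h^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the sources.}
Dilate the whole problem by a fixed factor $M\geq11$. The ball $B_1$ becomes $B_M$, the parameters $L$ and $\mu$ are multiplied by $M$, and risks are multiplied by $M^2$. Assumption \textbf{(NB)} is preserved. We keep the letters $L,\mu,\eta$ for the dilated quantities. In the constrained problem, choose $M$ so large that $L\geq Cq^{-4}$. In the penalized problem, take $M=11$ and apply Lemma \ref{l:config} with $L=Cq^{-4}$.

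Let $P_\sigma$ be the sum of the measure with density
\[
\omega\big(\rho^{1-d}\ind_\Omega+\theta f_\sigma/J\big)
\]
and of an atom at the starting point of $g_0$ that brings the total mass to one. This is possible for all $\omega\leq\omega_0=c/L$, and the mass of the atom does not depend on $\sigma$. We consider two choices of $\rho$:
\begin{itemize}
\item[(a)] $\rho=\rho_0$, in both problems and every dimension;
\item[(b)] $\rho=\sqrt h$, in the constrained problem with $d\geq3$.
\end{itemize}
In the constrained problem, take $\omega=\omega_0$. In the penalized problem, take $\omega=\mu/\mu_\rho$. This is at most $\omega_0$ when the original penalty is at most a suitable $\bar\mu(d,\beta)$. In all cases $\omega$ and $J$ do not depend on $h$, and
\begin{equation}\label{e:RF}
R_{P_\sigma}(g)-R_{P_\sigma}(g_0)\geq\frac\omega J\,F(g,f_\sigma)\quad\text{for every }g\in\GG,\text{ with equality for }g=g_\sigma .
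\end{equation}
Indeed, the atom contributes nothing for $g_0$ and $g_\sigma$. The length term of $\omega D(g)$ is the difference of the penalties in one problem, and is nonpositive in the other.

\medskip\noindent\textbf{Step 4: the data say little about $\sigma$.}
From now on, constants may depend on everything except $n$ and $h$. Let $\hat g$ be an estimator. By projection, we may assume that its range lies in $B_M$. Put $Y_i=\int\psi_i(\ell_{\hat g}-\ell_0)$. The losses are Lipschitz on $B_M$, so moving the finite differences onto them gives $|Y_i|\leq Ch|A_i|$. By (\ref{e:gap}) and (\ref{e:RF}), with expectation over $\sigma$ and the data,
\begin{equation}\label{e:bayes}
\frac J\omega\,\E\,\EE_{P_\sigma}(\hat g)\geq c_2h^2-\theta\sum_i\big|\E(\sigma_i-q)Y_i\big|\geq c_2h^2-Ch^2\,\mathrm{TV}.
\end{equation}
Here $\mathrm{TV}$ is the largest total variation distance between the laws of the data under two vectors $\sigma$ that differ in one coordinate. We used $\E(\sigma_i-q)Y_i=q(1-q)(\E[Y_i|\sigma_i=1]-\E[Y_i|\sigma_i=0])$ and $\sum_i|A_i|\leq Ch$.

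Since $N\geq\beta_j$ for each $j$,
\[
|\FF[\psi_i](t)|\leq C|\FF[\ind_{A_i}](t)|\prod_j\min(1,h|t_j|)^N\leq Ch^\beta|\FF[\ind_{A_i}](t)|\prod_j|t_j|^{\beta_j}.
\]
By Lemma \ref{l:noise}, the $\chi^2$ divergence between the two laws of one observation is therefore at most $Ch^{2\beta}|A_i|$. The Kullback--Leibler divergence is no larger, so Pinsker's inequality and (i) give
\[
\mathrm{TV}^2\leq Cnh^{2\beta+3/2}\rho^{1/2}.
\]
Take $h=c\,n^{-2/(4\beta+3)}$ in case (a) and $h=c\,n^{-4/(8\beta+7)}$ in case (b), with $c$ small. The conditions of Lemma \ref{l:config} hold for large $n$, and the right-hand side of (\ref{e:bayes}) is at least $c_2h^2/2$. The minimax risk dominates the Bayes risk, so all the lower bounds follow.\qed

\section{Appendix}\label{s:appendix}

\subsection{Technical lemmas on the noise and on tubes}

\begin{lemma}\label{l:noise}
Suppose that \textbf{(NB)} holds, and let $M>0$. Every probability measure $P$ on $B_M$ satisfies $P*\eta\geq c\eta$. Every $u\in L_2$ supported in $[-M,M]^d$ satisfies
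\[
\int\frac{|u*\eta|^2}{\eta}\leq C\int|\FF[u](t)|^2\prod_j(1+|t_j|)^{-2\beta_j}dt .
\]
\end{lemma}

\begin{proof}
The function $\log\eta_j$ is continuous, and has a bounded derivative outside a compact interval. Hence $\eta_j(z-x)/\eta_j(z)$ is bounded above and below, uniformly in $z$ and in bounded $x$. This gives the first claim.

For the second, suppose first that $d=1$. Take $\zeta\in C_c^\infty$ equal to one on a neighbourhood of $[-M,M]$ and of the exceptional interval in \textbf{(NB)}. The transform $\FF[\zeta\eta]$ is the convolution of $\FF[\eta]$ with a Schwartz function, so it is $O((1+|t|)^{-\beta})$. Also $\eta$ is bounded below on the support of $u*(\zeta\eta)$. Plancherel's identity therefore bounds the contribution of $\zeta\eta$.

The remaining part of $u*\eta(z)$ is the integral of $u$ against $x\mapsto\zeta(x)\,((1-\zeta)\eta)(z-x)$. This function has a fixed compact support, and each of its derivatives is $O(\eta(z))$. By duality, the square of the integral is at most $C\eta(z)^2\int|\FF[u]|^2(1+|t|)^{-2\beta}dt$. Divide by $\eta(z)$ and integrate.

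For general $d$, apply the one-dimensional inequality in each variable in turn.
\end{proof}

Call a smooth regular curve \emph{$\rho$-thick} if its curvature is at most $1/(100\rho)$ and every subarc whose endpoints are within distance $4\rho$ has length at most $8\rho$. The next lemma is the tube formula of \citet{hotelling}, together with the Euclidean form of the inequality of \citet{naiman}.

\begin{lemma}\label{l:tube}
Every curve $g$ satisfies
\begin{equation}\label{e:tube}
|\{\dd_g\leq t\}|\leq V_{d-1}t^{d-1}\Len(g)+V_dt^d\qquad(t>0).
\end{equation}
Suppose that $g$ is $\rho$-thick and parametrized by arc length. If $\zeta\perp g'(s)$ and $|\zeta|\leq2\rho$, then $g(s)$ is the unique nearest point to $g(s)+\zeta$. The same holds on the two outer half-balls of radius $2\rho$ at the endpoints. The normal coordinates $(s,\zeta)$ have Jacobian in $[1/2,2]$, and (\ref{e:tube}) is an equality for $t\leq\rho$.
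\end{lemma}

\begin{proof}
Appending a segment of length $l$ to a polygonal line increases the volume of its tube by at most $V_{d-1}t^{d-1}l$. This proves (\ref{e:tube}) for polygonal lines. Approximation by inscribed polygonal lines proves it in general.

Let $g$ be thick, put $x=g(s)+\zeta$, and suppose that $|x-g(s')|\leq|\zeta|$. Then $|s-s'|\leq8\rho$, so $|x-g|\leq10\rho$ between $s$ and $s'$. The curvature bound makes $|x-g|^2$ strictly convex there. Its derivative vanishes at $s$, so $s'=s$. At an endpoint the inward derivative is nonnegative, and the argument is the same. The Jacobian is $1-\langle\zeta,g''(s)\rangle$, which has mean one on each normal disc. This gives the equality.
\end{proof}

We apply this to the functional $D$ of (\ref{e:D}). Let $g_0$ be $\rho$-thick and put $\Omega_g=\{\dd_g\leq\rho\}$. Then
\[
\int_\Omega(\ell_g-\ell_0)=\int_{\Omega\triangle\Omega_g}|\ell_g-\rho^2|+\int(\rho^2-\ell_0)_+-\int(\rho^2-\ell_g)_+ ,
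\]
and $\int(\rho^2-\ell_g)_+=\int_0^\rho2t\,|\{\dd_g\leq t\}|\,dt$. Lemma \ref{l:tube} and the definition of $\mu_\rho$ give, for every curve $g$,
\begin{equation}\label{e:calib}
D(g)\geq\rho^{1-d}\int_{\Omega\triangle\Omega_g}|\ell_g-\rho^2|,\qquad\text{with equality if $g$ is $\rho$-thick.}
\end{equation}

\subsection{Technical lemma for Proposition \ref{p:entropy}}

\begin{lemma}\label{l:points}
Let $d\geq2$ and $0<\delta\leq1$, and let $g$ be a curve in $B_1$ of length at most $L$. There is a set $\Sigma\subset\Gamma_g$ of at most $C(d,L)\,\delta^{-d/4}\log(e/\delta)$ points such that $\dist(x,\Sigma)^2\leq\ell_g(x)+\delta$ on $B_3$.
\end{lemma}

\begin{proof}
We pack points and normal directions together, as \citet{dudley} does for convex bodies. The gain comes from the fact that points on a short curve have close neighbours.

A $\sqrt\delta/3$-net of $\Gamma_g$ has $O(\delta^{-1/2})$ points and serves every $x$ with $\dd_g(x)\leq\sqrt\delta$. Write each other $x\in B_3$ as $y+\dd_g(x)\nu$, where $y\in\Gamma_g$ is a nearest point. Split these $x$ into $O(\log(e/\delta))$ classes, such that within a class $\dd_g(x)\in[t,2t)$ for some $t\in[\sqrt\delta,4]$, and the unit vectors $\nu$ are within distance one of each other.

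Fix a class. Consider a sequence $x_i=y_i+t_i\nu_i$, $1\leq i\leq m$, in this class, and put
\[
E_i(x)=|x-y_i|^2-\ell_g(x).
\]
Suppose that $E_j(x_i)>\delta$ for all $j<i$. We show that $m\leq C\delta^{-d/4}$. The points $y_i$ of a maximal such sequence then serve the whole class, which proves the lemma.

Each $E_i$ is convex and nonnegative, and vanishes on the segment $[y_i,x_i]$. The function $E_j-E_i$ is affine, with gradient $2(y_i-y_j)$. Put $\tau=2L/(m-1)$. We may assume that $\tau^2\leq\delta/50$, since otherwise $m\leq C\delta^{-1/2}$. Ordering the $y_i$ along the curve shows that at least $(m-1)/2$ indices $i$ have a partner $k\neq i$ with $|y_i-y_k|\leq\tau$. Call these indices good.

Let $i$ be good, with partner $k$. Put $e=y_i-y_k$ and $w=t|\nu_i-\nu_k|$. The two numbers
\[
E_k(x_i)=2t_i\langle\nu_i,e\rangle+|e|^2,\qquad E_i(x_k)=-2t_k\langle\nu_k,e\rangle+|e|^2
\]
are nonnegative, and one of them exceeds $\delta$. Therefore
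\[
w\tau\geq t\langle\nu_i-\nu_k,e\rangle\geq(\delta-\tau^2)/4-\tau^2/2\geq\delta/5 .
\]
In particular $w\geq10\tau$. Let $x'=y_k+t\nu_k$. The function $E_i-E_k$ is $2\tau$-Lipschitz and is nonpositive at $y_i+t\nu_i$. Hence $E_i(x')\leq2\tau(\tau+w)\leq3\tau w$. Also, the distance from $x'$ to the line through $y_i$ and $x_i$ is at least $\sqrt3w/2-\tau\geq w/2$.

Put $b_0=\delta/(30\tau w)\leq1/6$, and consider the parallelogram
\[
G_i=\big\{(1-a-b)x_i+ay_i+bx':\ 0\leq a\leq1/4,\ 0\leq b\leq b_0\big\}.
\]
It lies within $3t$ of $y_i$ and has area at least $ct\delta/\tau$. By convexity, $E_i\leq\delta/10$ on $G_i$. For $j<i$, evaluating the affine function $E_j-E_i$ at $x_i,y_i,x'$ shows that it is at least $7\delta/12-\delta/10$ on $G_i$. If $j$ is also good, the same function is at most $\delta/10$ on $G_j$. So for $z\in G_i$ and $z'\in G_j$,
\[
\Big|\frac{z+y_i}2-\frac{z'+y_j}2\Big|^2\geq\langle z-z',y_i-y_j\rangle\geq\frac\delta6 .
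\]
Thus the $\sqrt\delta/6$-neighbourhoods of the parallelograms $(G_i+y_i)/2$, for good $i$, are disjoint. Each has volume at least $ct\delta^{d/2}/\tau$. They all lie in $\{\dd_g\leq2t\}$, whose volume is at most $Ct^{d-1}$ by (\ref{e:tube}). It follows that $(m-1)^2\leq Ct^{d-2}\delta^{-d/2}$, as required.
\end{proof}

\subsection{Proof of Lemma \ref{l:config}}\label{s:geometry}

Constants $c,C$ depend only on $(d,N)$. We use a small $\delta_0\leq1/20$ and a large $K\geq300$, both depending only on $d$. The radius $\rho$ is taken small in terms of $(d,N,q,L)$, and in particular $\rho\leq q^4$. Put $p=K\rho$. Let $e_1,\dots,e_d$ be an orthonormal basis with $e_1=d^{-1/2}(1,\dots,1)$.

\medskip\noindent\textbf{Step 1: the curve.}
Consider the segments
\[
S_1=\{-e_1+ze_2:|z|\leq2\},\qquad S_2=\{e_1+ze_{\min(d,3)}:|z|\leq2\}.
\]
Fix a smooth injective unit-speed curve $\gamma$ of length $L$ in $B_{10}$. Choose it so that it traverses both segments within its first $30$ units of length, and otherwise stays outside $B_2$. Fix $\xi\in C_c^\infty(-1,1)$ with $0\leq\xi\leq1$ and $\xi=1$ on $[-1/2,1/2]$.

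If $d\geq3$, put $r_1=p$ and $r_2=p/q^4$, and replace the two segments by the helices
\begin{align*}
\gamma_1(z)&=-e_1+ze_2+r_1\xi(z)\big(\cos(z/p)\,e_1+\sin(z/p)\,e_3\big),\\
\gamma_2(z)&=e_1+ze_3+r_2\xi(z)\big(-\cos(z/p)\,e_1+\sin(z/p)\,e_2\big).
\end{align*}
If $d=2$, omit the $e_3$ term in $\gamma_1$, leave $\gamma_2(z)=e_1+ze_2$ straight, and put $r_1=p$ and $r_2=1$. In all cases $\gamma_j$ has curvature at most $1/r_j$ for $|z|\leq1/2$. Let $g_0$ be the resulting curve, stopped at length $L$. Since $L\geq Cq^{-4}$, it contains $\gamma_1$ and $\gamma_2$.

In the parameter inherited from $\gamma$, direct differentiation gives $|g_0'|\geq1$ and $|g_0''|\leq2|g_0'|/p$ for small $\rho$. We check that $g_0$ is $\rho$-thick, using only the weaker bound $|g_0''|\leq3|g_0'|/p$. The curvature is at most $3/p\leq1/(100\rho)$. Suppose that two points of $g_0$ are within $4\rho$. Since $\gamma$ is injective and $g_0$ is uniformly close to it, their parameters are close. Either both points lie on one $\gamma_j$, and we project onto $S_j$, or $g_0=\gamma$ between them. In both cases the parameters differ by at most $5\rho$. The unit tangent turns by at most $15/K$ between them, so the arc is at most twice as long as its chord.

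Thus $g_0$ is thick, and $D\geq0$ by (\ref{e:calib}). The bound on $|\Omega|$ follows from (\ref{e:tube}).

\medskip\noindent\textbf{Step 2: almost nearest points.}
Let $\dd_j$ be the distance to $\gamma_j$, for $j=1,2$. On $B_{2\delta_0}$ we have $\dd_j\leq1.2$, while the rest of $g_0$ is at distance at least $1.9$. For $x\in B_{2\delta_0}$ and $0\leq v\leq\rho$, say that $x$ \emph{$v$-sees} $\gamma_j(z)$ if $|x-\gamma_j(z)|\leq\dd_j(x)+v$. Let $x_*$ be the coordinate of $x$ in the direction of $S_j$. We claim that in this situation
\begin{equation}\label{e:see}
|z|\leq1/4,\qquad|z-x_*|\leq C(p+\sqrt v),\qquad\dist(z/p,2\pi\Z)\leq1/10,
\end{equation}
where the last statement is omitted for the straight arc.

Since $\gamma_j$ is within $p/q^4$ of $S_j$, the difference $z-x_*$ tends to zero uniformly as $\rho\to0$. So $|z|\leq1/4$. For the straight arc, $(z-x_*)^2\leq3v$. For the other arcs, and $|z|\leq1/2$,
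\[
|x-\gamma_j(z)|^2=H(x)+(z-x_*)^2+r_j\Theta\,\big(1-\cos(z/p-\phi)\big).
\]
Here $H(x)$ does not depend on $z$, the factor $\Theta$ lies in $[1,3]$, and $\phi$ is the polar angle of $x$ about the axis $S_j$. We have $|\phi|\leq4\delta_0$, and $\phi=0$ if $d=2$. Compare with a parameter $z'$ such that $z'/p-\phi\in2\pi\Z$ and $|z'-x_*|\leq\pi p$. This gives
\[
(z-x_*)^2+r_j\big(1-\cos(z/p-\phi)\big)\leq\pi^2p^2+3v .
\]
As $r_j\geq p$ and $v\leq p/K$, the claim follows when $K$ is large and $\delta_0$ is small.

\medskip\noindent\textbf{Step 3: the layer.}
Put $\Phi=\dd_2-\dd_1$, which is $2$-Lipschitz. By (\ref{e:see}), if $\delta_0$ and then $\rho$ are small, we have on $B_{2\delta_0}$
\begin{equation}\label{e:Phi}
|\nabla\Phi+2e_1|\leq d^{-1/2}\ \text{a.e.},\qquad\Phi(x)=-2\langle x,e_1\rangle+O(|x|^2+p/q^4).
\end{equation}
So $\Phi$ decreases at rate at least $d^{-1/2}$ along each of the original coordinate axes. It decreases at rate at least one along each unit vector within $1/10$ of $e_1$. Define
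\[
\Lambda=\{x\in B_{2\delta_0}:|\Phi(x)|\leq4Nd^{3/2}h\},
\]
\[
A^0=\{x\in B_{\delta_0}:0\leq\Phi(x)\leq h\},\qquad A'=\{x\in\Lambda:\Phi(x)\leq-h\}.
\]
Integration along lines parallel to $e_1$, with (\ref{e:Phi}), gives $|A^0|\geq ch$ and $|\Lambda|\leq Ch$. Moreover $A^0+2\sqrt d\,h\mathbf k\subset A'$ for nonzero $\mathbf k\in\{0,\dots,N\}^d$. We have $\dd_0=\dd_1$ on $A^0$, and $\dd_0=\dd_2$ on $A'$.

Put $J_1=J$ and $J_2=q^2J$. We claim that, for $0<v\leq\rho$ and each arc $I$ of $\gamma_j$ of length at most $\sqrt{\rho v}$,
\begin{equation}\label{e:vis}
\big|\{x\in\Lambda:\ x\text{ $v$-sees a point of }I\}\big|\leq CJ_j(h+v)\sqrt{\rho v}.
\end{equation}
Call this set $W$, and assume that it is nonempty. Parametrize $g_0$ by arc length $s$. Fix a point $g_0(s_0)\in I$ that is $v$-seen from some point of $W$, and let $T_0=g_0'(s_0)$.

Suppose that $x$ $v$-sees $g_0(s_1)\in I$. On the part $|z|\leq1/2$ of $\gamma_j$, the function $E(s)=|x-g_0(s)|^2-\dd_j(x)^2$ is nonnegative and satisfies $|E''|\leq C/r_j$. Also $E(s_1)\leq3v$. Taylor's formula at $s_1\pm\sqrt{r_jv}$ gives $|E'(s_1)|\leq C\sqrt{v/r_j}$. Since $|s_1-s_0|\leq\sqrt{r_jv}$, a bound of the same form holds at $s_0$. Therefore $W$ lies in the slab
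\[
|\langle x-g_0(s_0),T_0\rangle|\leq C\sqrt{v/r_j}.
\]

If $d=2$, the unit normal to $T_0$ is within $1/10$ of $\pm e_1$, by (\ref{e:see}). Lines in this direction meet $\Lambda$ in length at most $Ch$. Hence $|W|\leq Ch\sqrt{v/r_j}$. This gives (\ref{e:vis}), because $J=1/\rho$ and $\rho\leq q^4$.

If $d\geq3$, (\ref{e:see}) also places $W$ in a slab of width $C(p+\sqrt v)$ orthogonal to $S_j$. The angle between $T_0$ and $S_j$ is at least $\pi/4$. The radial direction of the helix at $s_0$ is orthogonal to both, and is within $1/10$ of $\pm e_1$. Integrating first in that direction, we get
\[
|W|\leq Ch\sqrt{v/r_j}\,(p+\sqrt v)\leq CJ_jh\sqrt{\rho v}\,(1+\sqrt v/\rho).
\]
Since $h\leq\rho^2$, we have $h(1+\sqrt v/\rho)\leq2(h+v)$. This proves (\ref{e:vis}).

\medskip\noindent\textbf{Step 4: proof of (i).}
Put $w=\sqrt{\rho h}$. For $x\in A^0$, let $z(x)$ be the smallest parameter of a nearest point on $\gamma_1$. Partition $A^0$ according to the interval $[kw,(k+1)w)$ that contains $z(x)$. Keep one residue class of $k$ modulo $6$ that carries at least one sixth of the volume. Its nonempty cells are $A_1,\dots,A_m$, and we write $[z_i,z_i+w)$ for the corresponding intervals. The bound on $|A_i|$ follows from (\ref{e:vis}) with $v=2h$. The other statements of (i) follow from Step 3.

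We shall also need
\begin{equation}\label{e:mw}
mw\leq C/J .
\end{equation}
For $d\geq3$, this follows from $|z(x)|\leq1/4$. For $d=2$, the condition $\langle x-\gamma_1(z),\gamma_1'(z)\rangle=0$ at $z=z(x)$ gives $|\sin(z/p)|\leq C|z-x_*|\leq Cp$. By (\ref{e:see}), $z(x)$ is then within $Cp^2$ of $2\pi p\Z$. Since $w\leq\rho^2$ in this case, $mw\leq C(p^2+w)/p\leq C\rho$.

\medskip\noindent\textbf{Step 5: proof of (ii).}
Let $g$ be any curve. Put $u=(\dd_0-\dd_g)_+$ and $v^*=\max_{\Gamma_g}\dd_0$, so that $u\leq v^*$. On $\Lambda$ we have $(\ell_0-\ell_g)_+\leq3u$, so it suffices to bound the integrals of $u$. Let $c_0=1/100$.

\smallskip\noindent\emph{Case 1: $v^*\geq c_0\rho$.}
We show that $D(g)\geq c\rho^2v^*$. Then $\int_\Lambda u\leq Chv^*\leq CD(g)$, because $h\leq\rho^2$, and (ii) follows.

Let $y\in\Gamma_g$ satisfy $\dd_0(y)\geq c_0\rho$. On the ray that starts at a nearest point of $g_0$ and passes through $y$, take the point at distance $\max(\dd_0(y),(1+c_0/2)\rho)$. By Lemma \ref{l:tube}, the ball of radius $c_0\rho/4$ about this point avoids $\Omega$. It also lies within $(1-c_0/4)\rho$ of $y$. Hence the ball of radius $\rho$ about $y$ contributes at least $c\rho^3$ to the right-hand side of (\ref{e:calib}). This settles the case $v^*\leq8\rho$.

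Suppose that $v^*>8\rho$ and that $\Gamma_g$ meets $\{\dd_0\leq v^*/2\}$. By connectedness, $\Gamma_g$ contains at least $v^*/(4\rho)$ such points $y$, at mutual distances at least $2\rho$. Their contributions add up to at least $c\rho^2v^*$. In the remaining case, $\dd_g\geq3v^*/8\geq3\rho$ on $\Omega$, and (\ref{e:calib}) gives $D(g)\geq c(v^*)^2\geq c\rho^2v^*$.

\smallskip\noindent\emph{Case 2: $v^*<c_0\rho$.}
Let $x\in\Lambda$ satisfy $u(x)>0$. Choose $y\in\Gamma_g$ nearest to $x$, and let $g_0(s)$ be nearest to $y$. Put $v(x)=|y-g_0(s)|$. By the triangle inequality,
\[
u(x)\leq v(x)\qquad\text{and}\qquad|x-g_0(s)|\leq\dd_0(x)+v(x).
\]
So $g_0(s)$ lies on some $\gamma_j$, and $x$ $v(x)$-sees it. If $x\in A'$ and $j=1$, then $v(x)\geq\dd_1(x)-\dd_2(x)\geq h$.

Let $v$ range over the numbers $c_0\rho2^{-k}$, $k\geq0$. Let $X_{j,v}$ be the set of the points $x$ above with index $j$ and $v/2<v(x)\leq v$. Let $Y_{j,v}$ be the $c_0\sqrt{\rho v}$-neighbourhood of the set of their arc length parameters $s$. That set of parameters can be covered by $C|Y_{j,v}|/\sqrt{\rho v}$ intervals of length $\sqrt{\rho v}$. By (\ref{e:vis}), the outer measure of $X_{j,v}$ satisfies
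\begin{equation}\label{e:X}
|X_{j,v}|\leq CJ_j(h+v)\,|Y_{j,v}| .
\end{equation}

Now let $s'\in Y_{j,v}$. There is a point $y=g_0(s)+v'\nu$ of $\Gamma_g$, with $|s-s'|\leq c_0\sqrt{\rho v}$, $v/2<v'\leq v$ and $\nu$ a unit normal at $s$. Consider the vectors $\zeta\perp g_0'(s')$ such that
\[
\rho<|\zeta|\leq\rho+v/10\qquad\text{and}\qquad\langle\zeta,\nu\rangle\geq\rho/2 .
\]
The tangents at $s$ and $s'$ differ by less than $1/100$, so these vectors fill a $(d-1)$-dimensional volume of at least $c\rho^{d-2}v$. Each point $g_0(s')+\zeta$ lies outside $\Omega$. By the curvature bound,
\[
|g_0(s')+\zeta-y|^2\leq|\zeta|^2-2v'\langle\zeta,\nu\rangle+3(s-s')^2+2v^2\leq\rho^2-\rho v/4 .
\]
Integrating (\ref{e:calib}) in normal coordinates, we obtain for $j=1,2$
\[
D(g)\geq c\int\sup_v\big(v^2\ind_{Y_{j,v}}(s')\big)\,ds'\geq c\sum_vv^2|Y_{j,v}| .
\]
With (\ref{e:X}), this gives for every $v_0>0$
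\begin{equation}\label{e:sum}
\sum_{v\geq v_0}v\,|X_{j,v}|\leq CJ_j\,(h/v_0+1)\,D(g).
\end{equation}
The sets $X_{j,v}$ with $v<v_0$ contribute at most $v_0|\Lambda|\leq Chv_0$ to $\int_\Lambda u$. Optimizing over $v_0$, the points of index $j$ contribute in total at most
\[
C\big(h\sqrt{J_jD(g)}+J_jD(g)\big).
\]
This proves the bound on $A$. On $A'$, the points of index $1$ have $v\geq h$, so by (\ref{e:sum}) they contribute at most $CJD(g)$. Since $J_2=q^2J$, the bound on $A'$ follows as well.

\medskip\noindent\textbf{Step 6: proof of (iii).}
Fix $\varphi\in C_c^\infty(-1,2)$ with $0\leq\varphi\leq1$ and $\varphi=1$ on $[0,1]$. For each $i$ with $\sigma_i=1$, add to $\gamma_1(z)$ the vector
\[
\Big[a\,\varphi\Big(\frac{z-z_i}w\Big)-a_i\,\varphi\Big(\frac{z-z_i}w-3\Big)\Big]e_1 ,
\]
where $a_i$ will be chosen to preserve length. All these bumps have disjoint supports.

On the supports, $z/p$ is within $1/5$ of $2\pi\Z$, by (\ref{e:see}). Hence the unit tangent $T$ of $\gamma_1$ satisfies $c/\rho\leq-\partial_z\langle T,e_1\rangle\leq C/\rho$ there. Let $\tilde\varphi$ be one of the rescaled bumps. Adding $t\tilde\varphi\,e_1$ changes the length by
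\[
-t\int\tilde\varphi\,\partial_z\langle T,e_1\rangle\,dz+O(t^2/w).
\]
Since $w^2=\rho h$, for $|t|\leq ch$ this has the sign of $t$ and is of exact order $|t|w/\rho$. So if $a$ is at most a small multiple of $h$, the intermediate value theorem gives $a_i\in[0,Ca]$ for which the two bumps leave the length unchanged.

Call the resulting curve $g_\sigma$. The perturbation is orthogonal to $S_1$, and its second derivative is at most $Ca/w^2\leq1/p$. By the argument of Step 1, $g_\sigma$ is $\rho$-thick.

The arc $\gamma_2$ is unchanged, so $\ell_{g_\sigma}\leq\ell_0$ on $A'$. If $x\in A_i$ and $\sigma_i=1$, the nearest point $y=\gamma_1(z(x))$ has moved to $y+ae_1$. Since $\langle x-y,e_1\rangle\geq0.9$, we get $\ell_{g_\sigma}(x)\leq\ell_0(x)-1.8a+a^2\leq\ell_0(x)-a$.

Finally, $|\dd_{g_\sigma}-\dd_0|\leq Ca$, so $|\ell_{g_\sigma}-\rho^2|\leq C\rho a$ on $\Omega\triangle\Omega_{g_\sigma}$. The two tubes have the same volume, by Lemma \ref{l:tube}. A point of $\Omega\setminus\Omega_{g_\sigma}$ satisfies $\dd_0\geq\rho-Ca$ and projects onto a modified arc. Therefore
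\[
|\Omega\triangle\Omega_{g_\sigma}|=2|\Omega\setminus\Omega_{g_\sigma}|\leq C\rho^{d-2}a\,w\sum_i\sigma_i .
\]
The equality case of (\ref{e:calib}) gives $D(g_\sigma)\leq Ca^2w\sum_i\sigma_i$. Together with (\ref{e:mw}), this proves (iii).\qed

\end{document}
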